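# THE PRICE OF AN UNKNOWN VARIANCE FOR FAMILY-WISE SEPARATION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test which of $n$ independent Gaussian variables with a common variance are centered, under strong control of the Family-Wise Error Rate (FWER). For a known variance, Fromont, Lerasle and Reynaud-Bouret [*Ann. Statist.* **44** (2016) 2533–2563] showed that the minimax Family-Wise Separation Rate is of order $\sqrt{\ln n}$ standard deviations, whatever the bound $k\ge1$ on the number of nonzero means. We determine how far this extends to an unknown variance. For fixed error rates with $\alpha+\beta<1$, and as $n-k\to\infty$, the minimax rate is equivalent to
$$\sqrt{2\ln n}\,\Big(1+\frac{2\pi n^2}{(n-k)^2\ln(n-k)}\Big)^{1/2}+\sqrt{2\ln k}.$$
It is attained by one multiple test, which does not use $k$ and controls the FWER for every $n$. An unknown variance is free at first order if and only if $(n-k)/n\gg1/\sqrt{\ln n}$. When $1\ll n-k\ll n/\sqrt{\ln n}$, the same lower bound holds under False Discovery Rate control. Thresholds that are nondecreasing in the absolute observations, such as multiples of their median, are not asymptotically minimax when $k/n$ stays away from zero and $n-k\to\infty$.

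*MSC2020 subject classifications.* 62G10, 62H15, 62C20.

*Key words and phrases.* Multiple testing, Family-Wise Separation Rate, unknown variance, minimax test, adaptive test.

## 1. Introduction

Once a multiple test controls its Family-Wise Error Rate (FWER), one wants to know how false a hypothesis must be for the test to reject it. Fromont, Lerasle and Reynaud-Bouret [8] formalized this through the *Family-Wise Separation Rate* (FWSR). It is the smallest distance beyond which all hypotheses are simultaneously rejected with a prescribed probability.

Their basic example is a vector of $n$ independent Gaussian variables with known variance $\sigma^2$ and at most $k$ nonzero means. They prove that the minimax FWSR is of order $\sigma\sqrt{\ln n}$ for every $k$, and that the Bonferroni, Holm and min-$p$ procedures attain it. Sharp constants for related criteria, again with a known noise level, are given in [1, 3, 9].

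The aggregated tests of Baraud, Huet and Laurent [2], which are one of the starting points of [8], do not need the variance. We ask whether the above result needs it. The question arises in saturated factorial experiments, where no degree of freedom is left for the error. Many procedures for such experiments estimate $\sigma$ from the smallest absolute observations. We refer to [10] for a review and to [16, 17] for finite sample error control.

The estimation of $\sigma$ in the presence of nonzero means has been studied, mostly by Fourier methods, by Jin and Cai [12], Cai and Jin [4], Carpentier and Verzelen [5], Comminges et al. [6] and Kotekal and Gao [13]. As far as we know, the available bounds require a fixed proportion of the means to vanish. In a different model, where the alternatives are arbitrary and the null mean is also unknown, Roquain and Verzelen [15] show that the oracle Benjamini–Hochberg procedure can be mimicked only up to about $n/\ln n$ false hypotheses. None of these works gives the minimax FWSR.

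We obtain its order for every $k$, and its exact constant as soon as $n-k\to\infty$. The known variance rate survives even when almost all hypotheses are false. It is preserved up to an additive constant down to a proportion $(\ln n)^{-1/4}$ of true hypotheses, and at first order as long as this proportion is much larger than $(\ln n)^{-1/2}$. Below that it deteriorates quickly. With $n^\theta$ true hypotheses, $0<\theta<1$, it is equivalent to $2\sqrt{\pi/\theta}\,n^{1-\theta}$ standard deviations.

The obstruction comes from a specific feature of the criterion of [8]. Nonzero means below the separation distance are allowed, whereas exact support recovery usually excludes them. We arrange such means so that they conceal the true hypotheses and imitate a larger variance. The matching test rests on an upper confidence bound for $\sigma$ which is valid for every mean vector. Both constructions use the Fejér kernel, which explains why the constants agree.

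Section 2 fixes the framework and introduces this kernel. Section 3 presents the test, the minimax rate, the least favorable means and two complementary lower bounds. Open questions are collected in Section 4 and proofs in Section 5.

## 2. Preliminaries

*Notation.* We observe
$$X_i=f_i+\sigma Z_i,\qquad i=1,\dots,n,$$
where $n\ge2$, the $Z_i$ are i.i.d. standard Gaussian, and both $f\in\mathbb R^n$ and $\sigma>0$ are unknown. Let $P_{f,\sigma}$ be the law of $X$, and let $\mathcal P$ be the set of all these laws. The tested hypotheses are $H_i=\{P_{f,\sigma},\,f_i=0\}$. For $1\le k\le n$, set
$$\mathcal P_k=\{P_{f,\sigma},\ |f|_0\le k,\ \sigma>0\},\qquad n_0=n-k,$$
where $|f|_0$ is the number of nonzero coordinates. At least $n_0$ hypotheses are true under any element of $\mathcal P_k$.

We write $\varphi_v$ for the density of $\mathcal N(0,v^2)$, $\varphi=\varphi_1$, and $\widehat\mu(t)=\int e^{itx}\,d\mu(x)$. For $x\ge1$ we put $\ell(x)=\sqrt{2\ln x}$, so that
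$$\ell(xy)\le\ell(x)+\ell(y)\quad\text{and}\quad \mathbb P(|Z_1|\ge\ell(x))\le1/x.\tag{1}$$
Unless otherwise stated, $\alpha$ and $\beta$ are fixed in $(0,1)$ with $\alpha+\beta<1$.

### 2.1. Error rates and separation rates

A multiple test is a data-dependent set $\mathcal R$ of rejected hypotheses. Its strong and weak error rates are
$$\mathrm{FWER}(\mathcal R)=\sup_{f,\sigma}P_{f,\sigma}(\exists i,\ f_i=0,\ H_i\in\mathcal R),\qquad w\mathrm{FWER}(\mathcal R)=\sup_\sigma P_{0,\sigma}(\mathcal R\ne\varnothing).$$
We measure the distance between $P_{f,\sigma}$ and $P_{f',\sigma'}$ by $\|f/\sigma-f'/\sigma'\|_\infty+|\ln(\sigma/\sigma')|$. The distance from $P_{f,\sigma}$ to $H_i$ is then $|f_i|/\sigma$, and Definitions 3 and 4 of [8] take the following form.

**Definition 1.** For a multiple test $\mathcal R$,
$$\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_k)=\inf\Big\{r>0,\ \inf_{P_{f,\sigma}\in\mathcal P_k}P_{f,\sigma}\big(H_i\in\mathcal R\text{ whenever }|f_i|\ge r\sigma\big)\ge1-\beta\Big\}.$$
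The minimax rate $m\mathrm{FWSR}^{\alpha,\beta}(\mathcal P_k)$ is the infimum of this quantity over all $\mathcal R$ with $\mathrm{FWER}(\mathcal R)\le\alpha$.

When $\sigma$ is known, the corresponding minimax rate is $\ell(n)+\ell(k)+O(1)$. The upper bound comes from Bonferroni's procedure, as in Theorem 7 of [8]. The lower bound, familiar from support recovery [3], is (10) below. This is our benchmark.

### 2.2. The Fejér kernel and its deconvolution

For $\omega>0$, let
$$F_\omega(x)=\frac1\omega\int_{-\omega}^\omega\Big(1-\frac{|t|}\omega\Big)\cos(tx)\,dt=\Big(\frac{\sin(\omega x/2)}{\omega x/2}\Big)^2.$$
This function is nonnegative, equals $1$ at the origin and has integral $2\pi/\omega$. Its Gaussian deconvolution is
$$G_\omega(x)=\frac1\omega\int_{-\omega}^\omega\Big(1-\frac{|t|}\omega\Big)e^{t^2/2}\cos(tx)\,dt,$$
and $|G_\omega|\le e^{\omega^2/2}$. The sum $\sum_iG_\omega(X_i/\sigma)$ is one of Jin's estimators [11] of the number of zero means. We need its behavior when $\sigma$ is replaced by a smaller value.

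**Lemma 1.** *Let $Y\sim\mathcal N(\theta,v^2)$ with $v=\sqrt{1+\tau^2}$ and $\tau\ge0$. Then*
$$0\le\mathbb E\,G_\omega(Y)\le\frac{\sqrt{2\pi}}{\omega\tau},\qquad \mathbb E\,G_\omega^2(Y)\le\frac{\sqrt{2\pi}}{\omega v}\,e^{\omega^2}.$$
*If $\theta=0$, then $\mathbb E\,G_\omega(Y)\ge1-\omega^2\tau^2/2$.*

## 3. Main results

For $n_0\ge2$, define
$$\tau_{n,k}=\frac{\sqrt{2\pi}\,n}{n_0\sqrt{\ln n_0}},\qquad \Delta_{n,k}=\Big(\sqrt{1+\tau_{n,k}^2}-1\Big)\,\ell(n).$$

### 3.1. An upper confidence bound for the noise level

By Lemma 1, a large value of $\sum_iG_\omega(X_i/s)$ is evidence that $\sigma$ is not much larger than $s$. For every integer $\omega\ge2$ and every $s$ in the grid $\mathbb G_\omega=\{e^{j/\omega^3},\,j\in\mathbb Z\}$, set
$$S_{\omega,s}=\sum_{i=1}^n\Big(G_\omega(X_i/s)+\frac{G_\omega^2(X_i/s)}{\omega e^{\omega^2}}\Big),\qquad b_\omega=\frac{20\,\omega^6e^{\omega^2}}\alpha,$$
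and, with the convention $1/0=\infty$,
$$\hat\sigma_{\omega,s}^2=s^2\bigg(1+\Big(\frac{(1+2/\omega)\sqrt{2\pi}\,n}{\omega\,(S_{\omega,s}-b_\omega)_+}\Big)^2\bigg).\tag{2}$$
The quadratic term in $S_{\omega,s}$ compensates for the fluctuations due to the false hypotheses, which may far outnumber the true ones. Finally, let
$$\hat\sigma=\min\Big(\frac{4n}\alpha\min_i|X_i|,\ \inf_{\omega\ge2,\ s\in\mathbb G_\omega}\hat\sigma_{\omega,s}\Big).\tag{3}$$

**Proposition 2.** *For every $\alpha$ in $(0,1)$ and every $P_{f,\sigma}$ in $\mathcal P$, one has $P_{f,\sigma}(\hat\sigma<\sigma)\le\alpha/2$.*

*Assume moreover that $P_{f,\sigma}\in\mathcal P_k$ with $k<n$, and that $\omega=\lfloor\sqrt{\ln n_0}\rfloor-1$ satisfies $\omega\ge5$ and $20\,\omega^7e^{-2\omega}\le\alpha$. Then, with probability at least $1-\omega^2e^{-2\omega}$,*
$$\hat\sigma^2\le\sigma^2\big(1+\lambda_\omega^2\tau_{n,k}^2\big),\qquad\text{where }\lambda_\omega=\frac{(1+2/\omega)^2}{1-4/\omega}.$$

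The first statement holds for every $f$, in the spirit of the one-sided inference of Donoho [7]. Together with (1), it shows that the multiple test
$$\hat{\mathcal R}=\big\{H_i,\ |X_i|>\hat\sigma\,\ell(2n/\alpha)\big\}\tag{4}$$
satisfies $\mathrm{FWER}(\hat{\mathcal R})\le\alpha$ for every $n$. This test depends on neither $k$ nor $\beta$.

### 3.2. Minimax Family-Wise Separation Rates with an unknown variance

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$.*

(a) *For every $\eta$ in $(0,1)$, there is a constant $C=C(\alpha,\beta,\eta)\ge2$ such that, whenever $k\ge1$ and $n-k\ge C$,*
$$m\mathrm{FWSR}^{\alpha,\beta}(\mathcal P_k)\ge\ell(n)+\ell(k)+(1-\eta)\Delta_{n,k}-C,$$
$$\mathrm{FWSR}^\beta(\hat{\mathcal R},\mathcal P_k)\le\ell(n)+\ell(k)+(1+\eta)\Delta_{n,k}+C.$$

(b) *For all $1\le k\le n-1$, both rates are within constant factors, depending only on $\alpha$ and $\beta$, of*
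$$\sqrt{\ln n}\,\Big(1+\frac n{n_0\sqrt{\ln(2n_0)}}\Big).$$
*For $k=n$, both are infinite.*

**Corollary 4.** *Let $n\to\infty$ with $1\le k=k_n\le n-1$, and write $\rho_n=m\mathrm{FWSR}^{\alpha,\beta}(\mathcal P_k)$.*

(a) *$\rho_n=\ell(n)+\ell(k)+O(1)$ if and only if $\liminf\,(\ln n)^{1/4}n_0/n>0$.*

(b) *$\rho_n\sim\ell(n)+\ell(k)$ if and only if $(\ln n)^{1/2}n_0/n\to\infty$.*

(c) *If $n_0\sim n^\theta$ with $0<\theta<1$, then $\rho_n\sim2\sqrt{\pi/\theta}\;n^{1-\theta}$.*

(d) *The condition in* (b) *is also necessary and sufficient for the existence of estimators $\tilde\sigma$ such that $\tilde\sigma/\sigma\to1$ in probability, uniformly over $\mathcal P_k$.*

*Comments.*

(i) In the benchmark, $\ell(n)$ is the critical value, and $\ell(k)$ is the margin needed for all large means to exceed it. Only the critical value is affected by an unknown variance. It is multiplied by $(1+\tau_{n,k}^2)^{1/2}$, the largest inflation of $\sigma$ that the false hypotheses can imitate.

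(ii) It is observed in [8] that adaptation to $k$ does not affect the order of the rate. Theorem 3 shows that this remains true here. When $n-k\to\infty$, adaptation does not affect the leading constant either.

### 3.3. Least favorable means

The lower bound has two ingredients. The first one hides an atom at zero.

**Proposition 5.** *Let $0<\varepsilon\le1/8$, $\omega\ge2$ and $\tau>0$ satisfy $\varepsilon^2\omega\tau\ge4$. Put*
$$v=\sqrt{1+\tau^2},\qquad a=(1-2\varepsilon)\frac{\sqrt{2\pi}}{\omega\tau}.$$
*There are probability measures $\nu_0,\nu_1$ on $\mathbb R$ with $\nu_0(\{0\})=1-\varepsilon$, $\nu_1(\{0\})=a$ and*
$$\chi^2(\nu_1*\varphi\,\|\,\nu_0*\varphi_v)\le24\,\varepsilon^{-5}a\,\omega^2e^{-(1-\varepsilon)^2\omega^2}.$$

Up to the factor $1-2\varepsilon$, the mass $a$ is the upper bound of Lemma 1. The measure $\nu_1$ is obtained by moving part of $\nu_0*\varphi_\tau$ onto a lattice of spacing $2\pi/\omega$.

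Priors whose Fourier transforms agree at low frequencies are used in [4, 13]. The flattening of a lattice by Gaussian smoothing is also well known, see for instance [14]. Here we discretize only near the origin. This keeps the divergence proportional to $a$, and is the reason why $\tau_{n,k}$ involves $\ln n_0$ rather than $\ln n$.

The second ingredient turns two indistinguishable noise levels into a lower bound for the FWSR.

**Proposition 6.** *Let $\delta=(1-\alpha-\beta)/6$. There is a constant $C_0=C_0(\delta)$ with the following property. Let $v\ge1$, let $1\le\kappa\le m$ be integers with $N=n-\kappa\ge1$, and let $\Pi_0,\Pi_1$ be probability measures on $\mathbb R^N$ such that:*

1. *with $\Pi_1$-probability at least $1-\delta$, at least $n_0$ coordinates are zero;*
2. *with $\Pi_0$-probability at least $1-\delta$, at least $m-1$ coordinates are zero;*
3. *$\Pi_1*\mathcal N(0,I_N)$ and $\Pi_0*\mathcal N(0,v^2I_N)$ are within total variation distance $\delta$.*

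*Then every $\mathcal R$ with $\mathrm{FWER}(\mathcal R)\le\alpha$ satisfies*
$$\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_k)\ge v\,(\ell(m)-C_0)+\ell(\kappa).$$
*If $\kappa=1$ and $\Pi_0$ is the point mass at zero, it suffices that $w\mathrm{FWER}(\mathcal R)\le\alpha$.*

### 3.4. Weaker error rates and monotone thresholds

An extension of the theory to the False Discovery Rate (FDR) is proposed in Section 4 of [8]. Well below the transition of Corollary 4(b), replacing the FWER by the FDR does not reduce the FWSR at first order.

**Proposition 7.** *Assume that $n_0\to\infty$ and $n_0=o(n/\sqrt{\ln n})$. Every sequence of multiple tests with $w\mathrm{FWER}(\mathcal R)\le\alpha$ satisfies*
$$\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_k)\ge(1-o(1))\,m\mathrm{FWSR}^{\alpha,\beta}(\mathcal P_k).$$
*This applies in particular to tests whose FDR is at most $\alpha$ on $\mathcal P$.*

The simplest way of handling an unknown variance is to compare each $|X_i|$ with a multiple of a quantile, or of a trimmed root mean square, of the $|X_j|$. Such thresholds are nondecreasing in every $|X_j|$, and this has a cost.

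**Proposition 8.** *Assume that $n_0\to\infty$. Let $\mathcal R=\{H_i,\ |X_i|>T_n(|X_1|,\dots,|X_n|)\}$, where $T_n$ is nondecreasing in each argument. If $\mathrm{FWER}(\mathcal R)\le\alpha$, then*
$$\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_k)\ge(1-o(1))\Big(\frac n{n_0}\,\ell(n)+\ell(k)\Big).$$

For $k\sim n/2$, these tests need a separation of at least $(3-o(1))\ell(n)$, while $\hat{\mathcal R}$ needs $(2+o(1))\ell(n)$. In the regime of Proposition 7, they lose a factor of at least $(1-o(1))\sqrt{\ln(n_0)/(2\pi)}$.

## 4. Perspectives

The constants in (2) were chosen to keep the proofs short. The FWER of $\hat{\mathcal R}$ is controlled for every $n$, but the accuracy statement of Proposition 2 only applies to extremely large $n_0$. A useful calibration for moderate sample sizes remains to be found.

Two constants are left open. When $n_0$ stays bounded, Theorem 3 gives only the order $n\sqrt{\ln n}$. Under FDR control, we do not know the sharp rate when $n_0$ is of order $n/\sqrt{\ln n}$ or larger.

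It would also be natural to treat the nested hypotheses and the block dependence model of [8] with an unknown variance. Our upper bound relies on independence, and our lower bound on the symmetry between the hypotheses.

## 5. Proofs of the main results

### 5.1. Proof of Lemma 1

Since $\mathbb E\cos(tY)=\cos(t\theta)e^{-v^2t^2/2}$,
$$\mathbb E\,G_\omega(Y)=\frac1\omega\int_{-\omega}^\omega\Big(1-\frac{|t|}\omega\Big)e^{-\tau^2t^2/2}\cos(t\theta)\,dt=\mathbb E\,F_\omega(\theta+\tau Z_1).$$
The last expression lies between $0$ and $\|\varphi_\tau\|_\infty\int F_\omega=\sqrt{2\pi}/(\omega\tau)$. For $\theta=0$, the middle one is at least $e^{-\tau^2\omega^2/2}$.

By Plancherel's formula, $\int G_\omega^2\le2\pi e^{\omega^2}/\omega$. The bound on $\mathbb E\,G_\omega^2(Y)$ follows, as the density of $Y$ is at most $1/(\sqrt{2\pi}\,v)$. ∎

### 5.2. Proof of Proposition 2

Fix $\omega$ and $s\le\sigma$, and write
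$$B=e^{\omega^2},\qquad v=\sigma/s=\sqrt{1+\tau^2},\qquad V=\sum_i\mathbb E\,G_\omega^2(X_i/s).$$
Each summand of $S=S_{\omega,s}$ is at most $2|G_\omega(X_i/s)|$ in absolute value. By independence,
$$\mathbb ES=\sum_i\mathbb E\,G_\omega(X_i/s)+\frac V{\omega B},\qquad\operatorname{Var}S\le4V.\tag{5}$$

*Coverage.* The event $\hat\sigma_{\omega,s}<\sigma$ is empty unless $s<\sigma$. In that case, put $A=\sqrt{2\pi}\,n/(\omega v)$ and $A'=\sqrt{2\pi}\,n/(\omega\tau)\ge A$. Lemma 1 gives $V\le AB$ and $\mathbb ES\le A'+A/\omega$.

By (2), $\hat\sigma_{\omega,s}<\sigma$ implies $S-b_\omega>(1+2/\omega)A'$, and hence $S-\mathbb ES>A/\omega+b_\omega$. Chebyshev's inequality yields
$$P_{f,\sigma}(\hat\sigma_{\omega,s}<\sigma)\le\frac{4AB}{(A/\omega+b_\omega)^2}=\frac{4B\omega}{b_\omega}\,\frac{e^y}{(1+e^y)^2},\qquad y=\ln\frac A{\omega b_\omega}.$$
Since $A$ is proportional to $s$, the values of $y$ lie in an arithmetic progression of step $\omega^{-3}$. The function $e^y/(1+e^y)^2$ is unimodal, with integral $1$ and maximum $1/4$. Its sum over the progression is therefore at most $\omega^3+1/4$.

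The sum of the above probabilities over $s$ is thus at most $5B\omega^4/b_\omega=\alpha/(4\omega^2)$. Summing over $\omega\ge2$ gives at most $\alpha/4$. Finally, the density of $X_i$ is bounded by $1/(\sqrt{2\pi}\,\sigma)$, so
$$P_{f,\sigma}\big(\min_i|X_i|<\alpha\sigma/(4n)\big)\le\alpha/4.$$
This proves the first statement.

*Accuracy.* Take $\omega=\lfloor\sqrt{\ln n_0}\rfloor-1$. Then $B\le n_0e^{-2\omega}$, and the assumption gives $b_\omega\le n_0/\omega$. Let $s$ be the largest point of $\mathbb G_\omega$ not exceeding $\sigma$, so that $\tau^2\le e^{2/\omega^3}-1\le4/\omega^3$. By Lemma 1 and (5),
$$\mathbb ES\ge n_0(1-2/\omega)+V/(\omega B).$$
Chebyshev's inequality and $(x+y)^2\ge4xy$ give
$$P_{f,\sigma}\big(S<n_0(1-3/\omega)\big)\le\frac{4V}{\big(n_0/\omega+V/(\omega B)\big)^2}\le\frac{\omega^2B}{n_0}\le\omega^2e^{-2\omega}.$$
Outside this event, $S-b_\omega\ge n_0(1-4/\omega)$. We conclude from (2), since $s\le\sigma$ and $1/\omega\le(1+2/\omega)/\sqrt{\ln n_0}$. ∎

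### 5.3. Proof of Proposition 5

Let $\nu_0$ put mass $1-\varepsilon$ at zero and mass $\varepsilon$ on the Cauchy density $\tau/(\pi(\tau^2+x^2))$. By Jensen's inequality, for every $u>0$,
$$\nu_0*\varphi_u(x)\ge(1-\varepsilon)\varphi_u(x)+\frac{\varepsilon\tau}{\pi(\tau^2+u^2+x^2)}.\tag{6}$$
Set $w=(1-2\varepsilon)\varphi_\tau(0)F_{\varepsilon\omega}$. We first check that $w\le\nu_0*\varphi_\tau$, using (6) with $u=\tau$.

If $x^2\le2\varepsilon\tau^2$, the first term of (6) suffices, because $(1-\varepsilon)e^{-\varepsilon}\ge1-2\varepsilon$. Otherwise $2\tau^2+x^2\le2x^2/\varepsilon$, and the second term is at least
$$\frac{\varepsilon^2\tau}{2\pi x^2}\ge\frac4{\sqrt{2\pi}\,\tau\varepsilon^2\omega^2x^2}\ge w(x).$$
Here we used $\varepsilon^4\omega^2\tau^2\ge16\ge4\sqrt{2\pi}$.

With $h=2\pi/\omega$, define
$$\mu=h\sum_{j\in\mathbb Z}w(jh)\,\delta_{jh}-w(x)\,dx,\qquad \nu_1=(\nu_0*\varphi_\tau)(x)\,dx+\mu.$$
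The measure $\nu_1$ is nonnegative and $\nu_1(\{0\})=hw(0)=a$. Moreover,
$$\widehat w(t)=\frac a\varepsilon\Big(1-\frac{|t|}{\varepsilon\omega}\Big)_+.$$
Since $w(x)=O(x^{-2})$ and $\widehat w$ is continuous with compact support, Poisson's summation formula applies and gives
$$\widehat\mu(t)=\sum_{j\ne0}\widehat w(t-j\omega).$$
In particular $\widehat\mu$ vanishes on $[-t_0,t_0]$, where $t_0=(1-\varepsilon)\omega\ge1$. Taking $t=0$ shows that $\nu_1$ is a probability measure. The summands have disjoint supports, so $\widehat\mu$ is bounded by $a/\varepsilon$ and is Lipschitz with constant $a/(\varepsilon^2\omega)$.

Let $D=\nu_1*\varphi-\nu_0*\varphi_v=\mu*\varphi$. Both $\widehat D=\widehat\mu\,e^{-t^2/2}$ and its weak derivative are bounded in absolute value by $2a\varepsilon^{-2}|t|e^{-t^2/2}\mathbf 1_{\{|t|\ge t_0\}}$. Since $\int_{t_0}^\infty t^2e^{-t^2}dt\le t_0e^{-t_0^2}$, Plancherel's formula gives
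$$\int(1+x^2)D^2(x)\,dx\le\frac8\pi\,a^2\varepsilon^{-4}\omega\,e^{-t_0^2}.$$
By (6) with $u=v$,
$$\nu_0*\varphi_v(x)\ge\frac{\varepsilon\tau}{\pi(1+2\tau^2)(1+x^2)}.$$
Therefore
$$\int\frac{D^2}{\nu_0*\varphi_v}\le8\,\varepsilon^{-5}a^2\Big(\frac1\tau+2\tau\Big)\omega\,e^{-t_0^2}.$$
It remains to note that $a\le1$ and $1/\tau\le\omega$, so that $a(1/\tau+2\tau)\le\omega+2\sqrt{2\pi}/\omega\le3\omega$. ∎

### 5.4. Proof of Proposition 6

We use the following standard second moment bound twice. Let $W_1,\dots,W_j$ be i.i.d. Let $W'$ be independent of them, with likelihood ratio $\Lambda$ with respect to $W_1$. For every symmetric function $g$ with values in $[0,1]$,
$$\big|\mathbb Eg(W_1,\dots,W_{j-1},W')-\mathbb Eg(W_1,\dots,W_j)\big|\le\sqrt{\operatorname{Var}(\Lambda(W_1))/j}.\tag{7}$$
Indeed, by symmetry, the difference equals $\mathbb E[g(W_1,\dots,W_j)(j^{-1}\sum_i\Lambda(W_i)-1)]$.

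Let $c\ge4$ be a constant depending only on $\delta$, to be chosen large, and let $C_0=6c$. We may assume that the announced bound is positive. Since $\kappa\le m$ and $v\ge1$, this forces $\ell(m)>3c$. Put
$$\tau=\sqrt{v^2-1},\qquad z=\ell(m)-c,\qquad r=vz+\ell(\kappa)-c-2c\tau.$$
Then $r\ge v(\ell(m)-4c)+\ell(\kappa)>0$. We assume that $\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_k)<r$ and derive a contradiction.

*Step 1: an ambiguous observation.* For independent standard Gaussian variables $\xi$ and $Z$, let
$$E=\{|\xi|\le c,\ |Z+\ell(\kappa)|\le c\},\qquad p=\mathbb P(E).$$
Let $q$ be the conditional density of $r+c\tau+\tau\xi+Z$ given $E$. We claim that, for $c$ large enough,
$$\frac{1-p}{\kappa p}\le\delta^2\qquad\text{and}\qquad\frac1m\,\sup\frac q{\varphi_v}\le\delta^2.\tag{8}$$

If $\ell(\kappa)\le c/2$, then $1-p\le2e^{-c^2/8}$. If $\ell(\kappa)>c/2$, set $c'=c/2-1$. The range allowed for $Z$ then contains a unit interval on which $|Z|\le\ell(\kappa)-c'$. Hence
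$$\kappa p\ge\tfrac12\,\kappa\,\varphi(\ell(\kappa)-c')\ge\frac{e^{c'^2/2}}{2\sqrt{2\pi}}.$$
These two bounds give the first part of (8).

For the second part, the density $q$ is supported in $[vz-4cv,vz]$, which is contained in $[-vz,vz]$ as $z>2c$. Let $y=(\ell(\kappa)-c)_+\le z$. The range allowed for $Z$ is at distance $y$ from zero and contains $[-y-1,-y]$. The conditional density of $Z$ is therefore at most $\varphi(y)/\varphi(y+1)=e^{y+1/2}$. When $\tau>0$, that of $\tau\xi$ is at most $1/\tau$. The two variables remain independent given $E$, so
$$q\le\frac{e^{z+1/2}}{\max(1,\tau)}\le\frac{\sqrt2\,e^{z+1/2}}v.$$
On the other hand, $m\varphi_v(vz)=e^{cz+c^2/2}/(\sqrt{2\pi}\,v)$. The second quantity in (8) is thus at most $6e^{-c^2/2}$, and the claim follows.

*Step 2: symmetrization.* For a permutation $\varsigma$, write $x_\varsigma=(x_{\varsigma(1)},\dots,x_{\varsigma(n)})$, and define
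$$\psi_i(x)=\frac1{n!}\sum_\varsigma\mathbf 1\{H_{\varsigma^{-1}(i)}\in\mathcal R(x_\varsigma)\}.$$
Then $\psi_i(x_\varsigma)=\psi_{\varsigma(i)}(x)$. Both $\mathcal P$ and $\mathcal P_k$ are invariant under permutations. By convexity of the maximum and concavity of the minimum,
$$\mathbb E_{f,\sigma}\max_{i:\,f_i=0}\psi_i\le\alpha\ \text{ on }\mathcal P,\qquad \mathbb E_{f,\sigma}\min_{i:\,|f_i|\ge r\sigma}\psi_i\ge1-\beta\ \text{ on }\mathcal P_k.\tag{9}$$
An empty maximum is $0$ and an empty minimum is $1$.

Let $M_1=\Pi_1*\mathcal N(0,I_N)$ and $M_0=\Pi_0*\mathcal N(0,v^2I_N)$. For $j=0,1$, consider the law on $\mathbb R^n$
$$Q_j=M_j\otimes\mathcal N(r+c\tau,v^2)^{\otimes(\kappa-1)}\otimes q.$$
By the third assumption, $|\mathbb E_{Q_1}\psi_n-\mathbb E_{Q_0}\psi_n|\le\delta$.

*Step 3: the last hypothesis must be rejected under $Q_1$.* Take $\sigma=1$ and draw $(f_1,\dots,f_N)$ from $\Pi_1$. For $i>N$, let $f_i=r+c\tau+\tau\xi_i$, with independent standard Gaussian $\xi_i$. By the first assumption and (9), the variable
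$$g=\min_{i>N:\,f_i\ge r}\psi_i(X)$$
has expectation at least $1-\beta-\delta$. Given $X_1,\dots,X_N$, it is a symmetric function of the $\kappa$ i.i.d. pairs $(\xi_i,Z_i)$, $i>N$.

Now condition the last pair on $E$. The likelihood ratio has variance $(1-p)/p$, so by (7) and (8) the expectation of $g$ changes by at most $\delta$. After this conditioning, $X$ has law $Q_1$ and $f_n\ge r$, whence $\psi_n\ge g$. Therefore
$$\mathbb E_{Q_1}\psi_n\ge1-\beta-2\delta.$$

*Step 4: it must be accepted under $Q_0$.* Take $\sigma=v$ and draw $(f_1,\dots,f_N)$ from $\Pi_0$. Put $f_i=r+c\tau$ for $N<i<n$, and $f_n=0$. With probability at least $1-\delta$, there is a set $J$ of $m$ indices, containing $n$, on which $f$ vanishes.

Given such an $f$, the variable $\max_{i\in J}\psi_i$ has expectation at most $\alpha$ by (9). It is symmetric in the i.i.d. coordinates $X_i$, $i\in J$. Replacing $X_n$ by an independent variable with density $q$ changes this expectation by at most $\delta$, by (7) and (8). Averaging over $f$ gives
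$$\mathbb E_{Q_0}\psi_n\le\alpha+2\delta.$$

We obtain $1-\alpha-\beta\le5\delta$, a contradiction. If $\kappa=1$ and $\Pi_0$ is the point mass at zero, Step 4 only involves $f=0$, so that weak control suffices. ∎

### 5.5. Proof of Theorem 3

We use that, by concavity in $x^2$, the ratio $(\sqrt{1+\lambda^2x^2}-1)/(\sqrt{1+x^2}-1)$ lies between $1$ and $\lambda^2$ for all $\lambda,x>0$.

*Upper bound in* (a). Suppose that $\hat\sigma\le K\sigma$ with probability at least $1-\beta/2$ on $\mathcal P_k$. By (1), with probability at least $1-\beta/2$, one has $|Z_i|<\ell(2k/\beta)$ for all $i$ with $f_i\neq0$. Hence
$$\mathrm{FWSR}^\beta(\hat{\mathcal R},\mathcal P_k)\le K\,\ell(2n/\alpha)+\ell(2k/\beta).$$
For large $n_0$, Proposition 2 allows the choice $K=1+\lambda_\omega^2\Delta_{n,k}/\ell(n)$. The resulting bound is at most
$$\ell(n)+\ell(k)+\ell(2/\alpha)+\ell(2/\beta)+\lambda_\omega^2\Big(1+\frac{\ell(2/\alpha)}{\ell(n)}\Big)\Delta_{n,k}.$$
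The factor in front of $\Delta_{n,k}$ tends to $1$ as $n_0\to\infty$, uniformly in $n>n_0$.

*Lower bound in* (a). First apply Proposition 6 with $v=1$, $\kappa=\lceil k/2\rceil$, $m=n-\kappa+1$, and both priors equal to the point mass at zero. For all $1\le k\le n$, this gives
$$m\mathrm{FWSR}^{\alpha,\beta}(\mathcal P_k)\ge\ell(n)+\ell(k)-C_0-2\ell(2).\tag{10}$$
Only laws with $\sigma=1$ are involved, so (10) also holds for a known variance.

Choose $\varepsilon\in(0,1/8]$ with $(1-2\varepsilon)^9\ge1-\eta$. If $n<4n_0/\varepsilon^2$, then $\Delta_{n,k}\le\tau_{n,k}\ell(n)$ is bounded by a constant depending only on $\varepsilon$, and (10) suffices.

If $n\ge4n_0/\varepsilon^2$, apply Proposition 5 with
$$\omega=\frac{\sqrt{\ln n_0}}{1-2\varepsilon},\qquad\tau=(1-2\varepsilon)^4\,\tau_{n,k}.$$
Its conditions hold for large $n_0$, since $\omega\tau=(1-2\varepsilon)^3\sqrt{2\pi}\,n/n_0\ge n/n_0$. We get $a=(1-2\varepsilon)^{-2}n_0/n$. As $(1-\varepsilon)/(1-2\varepsilon)\ge1+\varepsilon$, the divergence satisfies
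$$n\chi^2\le C(\varepsilon)\,n_0^{-2\varepsilon}\ln n_0.\tag{11}$$

Take $\kappa=\lceil\varepsilon n\rceil$, $m=\lceil n/4\rceil$ and $\Pi_j=\nu_j^{\otimes N}$. For large $n_0$, we have $N\ge(1-2\varepsilon)n$. The number of zero coordinates is binomial, with mean at least $n_0/(1-2\varepsilon)$ under $\Pi_1$ and at least $n/2$ under $\Pi_0$. Chebyshev's inequality gives the first two assumptions of Proposition 6. The total variation distance in the third one is at most $(e^{n\chi^2}-1)^{1/2}$, which is small by (11). All three assumptions thus hold once $n_0$ exceeds a constant depending on $\varepsilon$ and $\delta$.

With $C_1=C_0+\ell(4)$, we obtain
$$m\mathrm{FWSR}^{\alpha,\beta}(\mathcal P_k)\ge\ell(n)+\ell(k)-C_1-\ell(1/\varepsilon)+(v-1)(\ell(n)-C_1).$$
Now $v-1\ge(1-2\varepsilon)^8\Delta_{n,k}/\ell(n)$, and $\ell(n)-C_1\ge(1-2\varepsilon)\ell(n)$ for large $n_0$. This proves (a).

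*Proof of* (b). Let $n_*$ be an integer larger than the constant of (a) for $\eta=1/2$.

For $n_0\ge n_*$, the upper bound follows from (a). For $1\le n_0<n_*$, the announced order is $n\sqrt{\ln n}$. At least one mean is zero, so the first term of (3) allows the choice $K=4n\ell(2/\beta)/\alpha$ above, which gives this order.

For $n$ large and $n_0\ge n_*$, the lower bound follows from (a). For $n$ large and $n_0<n_*$, apply (a) to the smaller class $\mathcal P_{n-n_*}$. For bounded $n$, it suffices to note that the minimax rate is at least $1-\alpha-\beta$. Indeed, $P_{0,1}$ and $P_{(r,0,\dots,0),1}$ are within total variation distance $r$.

Finally, let $k=n$, and suppose that a test with FWER at most $\alpha$ has FWSR less than some $r<\infty$. The law $P_{0,v}$ is the mixture of the $P_{f,1}$ over $f\sim\mathcal N(0,(v^2-1)I_n)$. Hence
$$\alpha\ge P_{0,v}(H_1\in\mathcal R)\ge(1-\beta)\,\mathbb P(|f_1|\ge r).$$
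Letting $v\to\infty$ contradicts $\alpha+\beta<1$. ∎

### 5.6. Proof of Corollary 4

Along a subsequence on which $n_0$ is bounded, both sides of the equivalences (a) and (b) fail, by Theorem 3(b). We may thus assume for these two statements that $n_0\to\infty$.

By Theorem 3(a), the property of $\rho_n$ in (a) is equivalent to $\Delta_{n,k}=O(1)$, that is, to $\tau_{n,k}^2=O((\ln n)^{-1/2})$. The property in (b) is equivalent to $\tau_{n,k}\to0$. These conditions, as well as the stated ones, force $\ln n_0\sim\ln n$. This proves (a) and (b). In case (c), $\rho_n\sim\tau_{n,k}\ell(n)$.

For sufficiency in (d), apply Proposition 2 with $\alpha=1/\ln n$.

For necessity, suppose that $n_0\le An/\sqrt{\ln n}$ along a subsequence. Shrinking the class, we may take $n_0=\lceil An/\sqrt{\ln n}\rceil$. Use the measures $\nu_0,\nu_1$ of Section 5.5 with $\varepsilon=1/8$. Both $\nu_0^{\otimes n}$ and $\nu_1^{\otimes n}$ give probability tending to one to $\{|f|_0\le k\}$. By (11), the corresponding laws of $X$, with respective noise levels $v$ and $1$, are at total variation distance $o(1)$. Since $v$ converges to a limit larger than $1$, no estimator is uniformly consistent. ∎

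### 5.7. Proof of Proposition 7

Here $\tau_{n,k}\to\infty$, so the minimax rate is equivalent to $\tau_{n,k}\ell(n)$. Fix $\varepsilon$ in $(0,1)$ and set
$$\omega=(1+\varepsilon)\sqrt{\ln n_0},\qquad h=\frac{2\pi}\omega,\qquad\tau=\frac{\tau_{n,k}}{(1+\varepsilon)^2},\qquad v=\sqrt{1+\tau^2}.$$
We modify the construction of Section 5.3 so that $\nu_0$ becomes the point mass at zero. Let $w(y)=\varphi_\tau(0)e^{-\varepsilon^2y^2/2}$. For large $n$, we have $\tau\ge1/\varepsilon$ and hence $w\le\varphi_\tau$. Define
$$\nu_1=(\varphi_\tau-w)(y)\,dy+\gamma h\sum_{j\in\mathbb Z}w(jh)\,\delta_{jh},$$
where $\gamma$ makes the total mass equal to one.

Let $g$ be proportional to a Gaussian density with any mean and with variance at least $1/(1+\varepsilon^2)$. Poisson's formula gives
$$\bigg|\frac{h\sum_jg(jh)}{\int g}-1\bigg|\le\zeta:=2\sum_{j\ge1}\exp\Big(-\frac{j^2\omega^2}{2(1+\varepsilon^2)}\Big),$$
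and $\zeta^2=O(n_0^{-1-\varepsilon})$. Applied to $g=w$, this yields $|1/\gamma-1|\le\zeta$. Applied to $g(y)=w(y)\varphi(x-y)$, it then yields, once $\zeta\le1/2$,
$$|\nu_1*\varphi-\varphi_v|\le4\zeta\,(w*\varphi).$$
Since $w*\varphi\le\varphi_v$,
$$n\,\chi^2(\nu_1*\varphi\,\|\,\varphi_v)\le16\,n\zeta^2\int w=\frac{16\,n\zeta^2}{\varepsilon\tau}=O\big(n_0^{-\varepsilon}\sqrt{\ln n_0}\big).$$
Moreover, $\nu_1(\{0\})=\gamma(1+\varepsilon)n_0/n$.

For large $n$, Proposition 6 therefore applies with $\kappa=1$, $m=n$, $\Pi_1=\nu_1^{\otimes(n-1)}$ and $\Pi_0$ the point mass at zero. Under weak control, it gives the lower bound $v(\ell(n)-C_0)$. We conclude by letting $\varepsilon\to0$.

When all hypotheses are true, the FDR equals the probability of making at least one rejection. FDR control thus implies weak FWER control. ∎

### 5.8. Proof of Proposition 8

Fix $\varepsilon$ in $(0,1/3)$ and put $L=\ell(n)$. If $k<\varepsilon n$, then $n/n_0\le1/(1-\varepsilon)$, and (10) gives the result up to a factor $1-\varepsilon-o(1)$. Assume now that $k\ge\varepsilon n$, and set
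$$v=(1-\varepsilon)\frac n{n_0}\ge1,\qquad\kappa=\big\lceil n^{(1-3\varepsilon)^2}\big\rceil,\qquad r=(1-\varepsilon)vL+(1-3\varepsilon)L.$$
Let $I$ be the set of the last $\kappa$ indices, and let $Y\sim P_{0,v}$.

As $\varphi_v\ge\varphi/v$, each $Y_i$ can be generated by tossing a coin with success probability $1/v$. It is drawn from $\varphi$ in case of success and from the residual density otherwise. With probability tending to one, there are at least $n_0$ successes outside $I$. On this event, let $J$ be the set of the first $n_0$ of them.

With fresh standard Gaussian variables $Z_i$, define
$$X_i=Y_i\ \ (i\in J),\qquad X_i=r+Z_i\ \ (i\in I),\qquad X_i=nv+Z_i\ \ (i\notin I\cup J).$$
Given the coins, $X$ has a law $P_{f,1}\in\mathcal P_k$ with $f_i=r$ on $I$.

The maximum of $j$ independent standard Gaussian variables, or of their absolute values, is $(1+o_P(1))\ell(j)$. Consequently,
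$$\frac{\max_{i\in I}|Y_i|}{vL}\to1-3\varepsilon,\qquad\frac{\min_{i\in I}X_i}{vL}\to1-\varepsilon,\qquad\frac{\max_{i\le n}|Y_i|}{vL}\to1$$
in probability. With probability tending to one, we thus have $|X_i|\ge|Y_i|$ for every $i$, and $\min_{i\in I}|X_i|<\max_{i\le n}|Y_i|$.

By FWER control, $T_n(|Y|)\ge\max_i|Y_i|$ with probability at least $1-\alpha$. By monotonicity, with probability at least $1-\alpha-o(1)>\beta$,
$$T_n(|X|)\ge T_n(|Y|)>\min_{i\in I}|X_i|.$$
For some value of the coins, a hypothesis with mean $r$ is therefore missed with conditional probability larger than $\beta$. Hence, for large $n$,
$$\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_k)\ge r\ge(1-3\varepsilon)\Big(\frac n{n_0}\,\ell(n)+\ell(k)\Big).$$
Letting $\varepsilon\to0$ completes the proof. ∎
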